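# How Much of a Beam Can a Convex Loss Learn to Use?

Claude

*Autonomous unpublished manuscript*

## Abstract

Beam search policies are often learned by minimizing a convex loss on the scores of candidate hypotheses. We determine exactly what this can guarantee when up to $r$ hypotheses may be good at once. A deterministic beam of width $K$ can be guaranteed the fraction $\min\{1,\max\{1,K/r\}/k\}$ of the gain of the best beam of width $k$, and no convex loss, in any dimension, guarantees more. Matching width $k\ge2$ therefore takes width exactly $rk$. A new margin loss achieves this, with a no-regret guarantee in terms of true costs. For unrestricted costs, no width improves on the guarantee of greedy search. Independent noise on the scores raises that guarantee to $1-(1-1/k)^K$, which we also prove optimal.

## 1 Introduction

Beam search keeps several hypotheses alive so that a decision can wait for later evidence. Beam-aware algorithms [2, 3] train the scoring function with the beam in place, and Negrinho, Gormley and Gordon [1] unify them as imitation learning. In their framework a beam costs as much as its best element, an oracle supplies the cost of every candidate, and an online learner minimizes a surrogate loss. Their guarantees need a deterministic no-regret learner, which makes convex surrogates especially important. The resulting bounds compare the learned policy with the best *surrogate* value in hindsight.

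We ask how the result compares with a well-chosen beam. How wide must a beam trained with a convex loss be to do the work of a perfectly used beam of width $k$? The answer turns on two choices that [1] makes for convenience: breaking ties among oracle costs, and using deterministic policies.

With a single correct label, convexity costs nothing. The log loss is consistent for top-$k$ classification [4, 5], and so is a polyhedral loss [6]. Consistent beam-aware training is also known for precision, which is additive over the beam [7].

The cost in [1] is not additive, since a second good hypothesis adds nothing to the first. Ranking by individual relevance is then suboptimal [8]. For related ranking measures, Calauzènes et al. [9, 10] show that no convex loss is exactly consistent when its scores are sorted. To our knowledge, neither the best possible approximation nor the effect of a wider beam was known. Submodular list prediction [11, 12] achieves the factor $1-(1-1/k)^K$, but it samples the list or builds it one element at a time.

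We contribute:

- the exact guarantee of the best convex loss, for all $K$, $k$ and $r$ (Section 5.1);
- a proof that $1-(1-1/k)^K$ is the limit for all convex losses with i.i.d. score noise (Section 5.2);
- a new convex loss (Section 4) with a no-regret guarantee against the true cost of the best successor beams of width $k$ (Section 5.3).

## 2 Preliminaries

**Search Space and Costs.** We use the setting of [1]. An example induces a tree whose leaves are the outputs and lie at a common depth. Each leaf has a cost, and $c^*(v)$ is the least cost of a leaf below node $v$. A scorer may see only part of the example, so these costs are random given what it sees.

**Ambiguity.** A cost vector has *ambiguity at most $r$* if at most $r$ of its entries are strictly below its maximum. A distribution has ambiguity at most $r$ if its cost vectors almost surely do.

Suppose that at most $r$ outputs are better than the worst, as with $r$ accepted references or $r$ relevant items. Then the costs of any set of nodes at one depth have ambiguity at most $r$. Exact match has $r=1$. Unrestricted costs correspond to unbounded $r$.

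We write $t_+=\max(t,0)$, $s(C)=\sum_{i\in C}s_i$, $\bar s_C=s(C)/|C|$, and $\Sigma_K=\{u\in\mathbb R^n_{\ge0}:\sum_iu_i=K\}$.

## 3 Beam Search

**Beam Costs.** A beam $b$ has cost $c^*(b)=\min_{v\in b}c^*(v)$. Identify its neighbors, the children of its elements, with $[n]$, and let $c\in\mathbb R^n$ be their costs. A nonempty successor $B\subseteq[n]$ has *transition cost* and *gain*

$$\kappa(B,c)=\min_{i\in B}c_i-\min_ic_i,\qquad g(B,c)=\max_ic_i-\min_{i\in B}c_i .$$

For a distribution $p$ over cost vectors, let $\kappa_p(B)$ and $G_p(B)$ be their expectations. Their sum $R_p=\mathbb E[\max c-\min c]$ does not depend on $B$. The best gain at width $k$ is $G_p^k=\max_{|S|\le k}G_p(S)$.

Sort the costs so that $c_{\sigma(1)}\le\dots\le c_{\sigma(n)}$. For $j<n$, put $C_j=\{\sigma(1),\dots,\sigma(j)\}$ and $w_j=c_{\sigma(j+1)}-c_{\sigma(j)}$. Then

$$\kappa(B,c)=\sum_{j}w_j\,\mathbf 1[B\cap C_j=\emptyset].\tag{1}$$

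Ambiguity at most $r$ implies $w_j=0$ for $j>r$.

**Beam Policies.** Given scores $s\in\mathbb R^n$, the *deterministic* policy keeps the $K$ highest, with ties going to the smaller index.

A *noisy* policy keeps the $K$ highest values of $F(s_i,\xi_i)$. Here the $\xi_i$ are i.i.d. and independent of the example, $F$ is nondecreasing in its first argument, and $F(z,\xi_1)$ has no atoms for any $z$. This covers additive noise with any continuous law, such as the Gumbel noise used in [13].

## 4 Surrogate Losses

A *convex method* consists of a convex set $\Theta\subseteq\mathbb R^d$, a continuous score map $s:\Theta\to\mathbb R^n$, and a loss $\ell(\theta,c)\in[0,\infty)$ that is convex in $\theta$. All of these may depend on $n,K,k,r$. Losses that are convex in the scores are the case $\Theta=\mathbb R^n$, $s(\theta)=\theta$.

Let $L_p(\theta)=\mathbb E_p\,\ell(\theta,c)$ and $L^*_p=\inf_\theta L_p(\theta)$. A sequence $(\theta_t)$ is *minimizing* if $L_p(\theta_t)\to L_p^*$.

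**Definition 1.** A method and a policy *guarantee ratio $\rho$* if, for every finitely supported $p$ of ambiguity at most $r$ and every minimizing sequence, the induced beams $B_t$ satisfy
$$\liminf_t\ \mathbb E\,G_p(B_t)\ge\rho\,G_p^k .$$

This is the approximate form of calibration [14]. It is what is needed to turn vanishing surrogate regret into a performance guarantee.

**Insight.** We give the scores a total budget of $K$, and ask each set $C_j$ to have *average* score at least one. Spreading score over interchangeable hypotheses then uses up budget just as they use up slots. The idea is related to threshold rounding for set cover [15].

To impose the budget, let $\nu(s)$ be the number satisfying $\sum_i(s_i-\nu(s))_+=K$, as in sparsemax [16]. For every nonempty $A$ we have $s(A)-|A|\nu(s)\le K$, with equality at $A=\{i:s_i>\nu(s)\}$. Hence
$$\nu(s)=\max_{A\ne\emptyset}\frac{s(A)-K}{|A|}$$
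is convex. It can be computed by sorting.

**pooled margin.** Our main loss is
$$\ell(s,c)=\sum_jw_j\big(1+\nu(s)-\bar s_{C_j}\big)_+ .\tag{2}$$
For $r=1$ it is closely related to the top-$k$ hinge loss of [6].

**sampling.** For a noisy policy we use
$$\ell(s,c)=\sum_jw_j\Big(1-\frac1K\sum_{i\in C_j}(s_i-\nu(s))\Big)_+^K .\tag{3}$$
The policy forms $u=(s-\nu(s))_+$ and draws standard exponentials $\xi_i$. It ranks neighbor $i$ by $u_i/\xi_i$ if $u_i>0$, and by $-\xi_i$ otherwise.

**squared.** The loss $\sum_i(s_i+c_i)^2$ ranks the neighbors by expected cost.

**Discussion.** All three losses are convex on $\mathbb R^n$, and none depends on how cost ties are broken.

The three convex losses in Section 4.1 of [1] do depend on it. Each is nondecreasing in every score other than $s_{\sigma(1)}$. Let the costs be zero on $\{I,n\}$ and one elsewhere, with $I$ uniform on $[n-1]$. Then $\sigma(1)=I$, so some minimizing sequence ranks $n$ last. Its gain is $K/(n-1)$, although the beam $\{n\}$ has gain one.

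Ranking by expected cost also falls short of ratio one at every width when $r,k\ge2$. For $K\ge2$, let the zero-cost set be $\{1,i\}$ with weight two for each $2\le i\le K$, and $\{K+1\}$ with weight one. The beam omits $K+1$, whereas $\{1,K+1\}$ always succeeds.

*Table 1: Ratios that can be guaranteed when $n$ is large enough. Here $\beta=1-(1-1/k)^K$.*

| Loss | Policy | Ratio |
|---|---|---|
| perceptron (first), upper bound, log loss (neighbors) [1] | deterministic | $\le K/(n-1)$ if $r\ge2$ |
| squared | deterministic | $\ge1/k$ |
| pooled margin | deterministic | $\ge\min\{1,K/(rk)\}$ |
| any convex method | deterministic | $\le\min\{1,\max\{1,K/r\}/k\}$ |
| sampling | noisy | $\ge\beta$ |
| any convex method | any noisy policy | $\le\beta+K\sqrt{k/r}$ |

## 5 Theoretical Guarantees

Theorems 1 and 2 settle the deterministic case, and Theorem 3 treats noise. Theorem 4 converts excess pooled margin loss into cost, and Theorem 5 applies it along beam trajectories. Proofs are in the appendices.

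### 5.1 Guarantees for Deterministic Policies

**Theorem 1.** *Let $n\ge kK$. The largest ratio that a convex method can guarantee with the deterministic policy is*
$$\min\Big\{1,\ \frac{\max\{1,K/r\}}{k}\Big\}.$$
*It is attained by the pooled margin loss when $K\ge r$, and by the squared loss when $K\le r$.*

Ambiguity thus divides the usable width. For $k\ge2$, ratio one requires $K\ge rk$. For $r\ge K$ the ratio is $1/k$, which width one already guarantees.

Neither extra parameters nor continuous postprocessing of the scores helps. A discontinuous decoder can escape the bound, for example by regressing the cost of all $\binom nK$ beams and selecting the best.

One might ask only that the learner succeed when width $k$ suffices for zero cost. This saves just $r-1$ slots.

**Theorem 2.** *Let $n\ge rk$. Consider the finitely supported $p$ of ambiguity at most $r$ for which $\kappa_p(S)=0$ for some $|S|\le k$. There is a convex method whose deterministic beams satisfy $\kappa_p(B_t)\to0$, for all such $p$ and all minimizing sequences, if and only if $K\ge r(k-1)+1$.*

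Collecting data with the learned policy does not remove the obstruction.

**Corollary 1.** *Fix $k\ge2$, any $K$, and any convex method for a first step with $kK$ neighbors. Let the second step have separate parameters and a nonnegative loss. There is a task of depth two such that:*

1. *some policy of width $k$ has cost zero;*
2. *for every $\gamma>0$ and each data collection strategy of [1], some deterministic policy of width $K$ has surrogate regret at most $\gamma$ on the data it collects, and expected cost at least $1-1/k-\gamma$.*

Appendix B obtains the same gap in transition cost with Hamming loss. These are worst-case statements about what regret can certify. The hard distribution depends on the loss, and good minimizers may exist alongside the bad ones.

### 5.2 Guarantees for Stochastic Policies

**Theorem 3.** *Let $\beta=1-(1-1/k)^K$. The sampling loss upper bounds the expected transition cost of its policy, and guarantees ratio $\beta$ for every $r$. If $n\ge rk$, no convex method with a noisy policy guarantees more than $\beta+K\sqrt{k/r}$.*

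The positive part rests on the sampling bound of Ross et al. [12]. Our contribution is the converse, which makes $\beta$ the optimal ratio for unrestricted costs.

At $K=k$, noise raises that ratio from $1/k$ to more than $1-1/e$. It already helps at $r=2$, where the deterministic ratio is $1/2$ for every $K=k\ge2$.

### 5.3 No-Regret Guarantees

The pooled margin loss is not a pointwise upper bound on the transition cost. Its minimum nevertheless bounds the cost of its minimizers.

**Theorem 4.** *Use the loss (2), with $n>K$ and any $p$ of bounded support. Let $B$ consist of $K$ highest scores of $s$, with ties broken arbitrarily, and let $\Delta=L_p(s)-L_p^*$. Then*
$$\kappa_p(B)\le L_p^*+(K+1)\Delta+\sqrt{R_p\Delta}.\tag{4}$$
*If $p$ has ambiguity at most $r$, then also*
$$L_p^*\le R_p-\min\{1,K/(rk)\}\,G_p^k .\tag{5}$$

Now run the meta-algorithm of [1] with this loss and the *continue* strategy. In round $t$ it draws a fresh example, follows the policy of $\theta_t$ through beams $b_1,\dots,b_h$, and passes the summed loss to an online learner. Steps with at most $K$ neighbors get zero loss. We measure $c(\theta)=\mathbb E\,c^*(b_h)$, leaving aside the selection of one output from the last beam, which is ordinary cost-sensitive classification.

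Let $z_i$ be what the scorer sees at step $i$. It determines the neighbors and their scores under every $\theta$. When following $\theta'$, let $p_i$ be the conditional law of the cost vector given $z_i$, and define
$$\ell(\theta,\theta')=\mathbb E\sum_iL_{p_i}(s(z_i,\theta)),\qquad \ell^*(\theta')=\mathbb E\sum_iL^*_{p_i},\qquad \kappa^k(\theta')=\mathbb E\sum_i\min_{|S|\le k}\kappa_{p_i}(S).$$
The last quantity is the true cost of the best successors of width $k$ along the visited beams. The approximation error of the scoring class is
$$\epsilon_m=\inf_\theta\ \mathbb E\,\frac1m\sum_{t=1}^m\big(\ell(\theta,\theta_t)-\ell^*(\theta_t)\big).$$

**Theorem 5.** *Suppose that costs lie in $[0,1]$, that each example has at most $r$ outputs of cost below one, and that $K\ge rk$. If the learner has average regret at most $\gamma_m$ on the sampled losses, then, with $\eta=\epsilon_m+\gamma_m$,*
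$$\mathbb E\,\frac1m\sum_{t}c(\theta_t)\ \le\ \mathbb E\,c^*(b_1)+\mathbb E\,\frac1m\sum_t\kappa^k(\theta_t)+(K+1)\eta+\sqrt{h\eta}.$$

For linear scores with features of norm at most one, each sampled loss is convex and $2h$-Lipschitz. Online gradient descent [17] over $\|\theta\|\le W$ then gives $\gamma_m=2hW/\sqrt m$. As in [1] and DAgger [18], the comparison is made on the learner's own trajectories.

## 6 Conclusion

We found the exact worst-case value of a deterministic beam trained with a convex loss. With ambiguity $r$, each slot of an ideal beam costs $r$ slots, and a simple margin loss needs no more. With unrestricted costs, width alone does not improve the guarantee, while independent noise improves it to $1-(1-1/k)^K$ and no further. The exact ratio of noisy policies at a fixed $r$ remains open.

## A Guarantees for the Surrogate Losses

For a set $C$, let $\mu(C)=\mathbb E_p\sum_jw_j\mathbf 1[C_j=C]$. These weights sum to $R_p$. By (1), $\kappa_p(B)$ is the total weight of the sets that $B$ misses, and $G_p(B)$ is the total weight of those it hits. Under ambiguity at most $r$, only sets of size at most $r$ have positive weight.

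### A.1 Proof of Theorem 4

Let $u=(s-\nu(s))_+\in\Sigma_K$. Since $\nu$ vanishes on $\Sigma_K$ and $u\ge s-\nu(s)$,
$$L_p(u)=\sum_C\mu(C)(1-\bar u_C)_+\le L_p(s).$$
The set $B$ also consists of $K$ highest entries of $u$. Put $\tau=\min_{i\in B}u_i$. Every $i\notin B$ has $u_i\le\tau$ and $(K+1)u_i\le K$. Each missed set therefore satisfies
$$\bar u_C\le\min\{\tau,\ K/(K+1)\}.\tag{6}$$
In particular,
$$\kappa_p(B)-L_p(u)\le\tau R_p.\tag{7}$$
If $\tau=0$, this proves (4).

Otherwise let $\alpha=\min\{\tau,1/K\}$, and move $u$ away from the beam:
$$u'=(1+\alpha)u-\alpha\mathbf 1_B .$$
Its entries sum to $K$, and they are nonnegative because $\alpha\le\tau$. So $u'\in\Sigma_K$.

For every $C$ we have $\bar u'_C\ge(1+\alpha)\bar u_C-\alpha$, and hence
$$(1-\bar u'_C)_+\le(1+\alpha)(1-\bar u_C)_+ .$$
For a missed set, (6) gives $\bar u'_C=(1+\alpha)\bar u_C\le1$, so
$$(1-\bar u'_C)_+=(1+\alpha)(1-\bar u_C)_+-\alpha .$$
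Summing against $\mu$ yields $L_p^*\le L_p(u')\le(1+\alpha)L_p(u)-\alpha\kappa_p(B)$. Therefore
$$\kappa_p(B)-L_p(u)\le\frac{L_p(u)-L_p^*}{\alpha}\le\frac\Delta\alpha.\tag{8}$$

If $\tau\ge1/K$, the right side of (8) is $K\Delta$. Otherwise (7) and (8) bound the left side by $\min\{\tau R_p,\Delta/\tau\}\le\sqrt{R_p\Delta}$. Since $L_p(u)\le L_p^*+\Delta$, inequality (4) follows.

For (5), let $S$ attain $G_p^k$, and evaluate the risk at $(K/|S|)\mathbf 1_S\in\Sigma_K$. A set of size at most $r$ that meets $S$ has average at least $K/(rk)$, so its hinge term is at most $1-\min\{1,K/(rk)\}$. Every other hinge term is at most one. ∎

### A.2 Attaining the Bounds in Theorems 1–3

If $n\le K$, the beam keeps every neighbor. We therefore assume $n>K$.

**Theorem 1.** Letting $\Delta\to0$ in Theorem 4 shows that the pooled margin loss guarantees $\min\{1,K/(rk)\}$.

For the squared loss, minimizing sequences converge to $-\mathbb E\,c$. The top score therefore eventually belongs to a best singleton. Since $g(S,c)\le\sum_{i\in S}g(\{i\},c)$, that singleton has gain at least $G_p^k/k$.

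**Theorem 2.** Take $\Theta=\Sigma_{rk}$, $s(\theta)=\theta$, and the loss $\sum_jw_j(r-s(C_j))_+$. If $\kappa_p(S)=0$ and $|S|\le k$, then $(rk/|S|)\mathbf 1_S$ has zero risk.

Suppose the beam misses a set $C$ with $|C|\le r$. Each of its $K$ elements has score at least $s(C)/r$, so $s(C)(1+K/r)\le rk$. When $K>r(k-1)$, this gives
$$r-s(C)\ge\frac{r(K+r-rk)}{K+r}>0 .$$
Thus $\kappa_p(B)$ is at most a constant times the risk, which tends to zero.

**Theorem 3.** Give neighbor $i$ a Poisson process of rate $u_i$, whose first arrival has the law of $\xi_i/u_i$. The policy keeps the first $K$ distinct neighbors to arrive, or the whole support of $u$ and some others if that support is smaller.

In either case the beam contains the labels of the first $K$ arrivals, and these are i.i.d. with law $u/K$. It therefore misses $C$ with probability at most $(1-u(C)/K)^K$. As $u\ge s-\nu(s)$, the loss (3) bounds the expected transition cost.

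For an optimal $S$, the risk at $(K/|S|)\mathbf 1_S$ is at most $R_p-\beta G_p^k$. This proves the ratio $\beta$. ∎

## B Limits of Convex Methods

Fix a convex method, $k\ge2$, and a block size $q$ with $kq\le n$. Split $[kq]$ into consecutive blocks $I_1,\dots,I_k$ of size $q$. Let $\mathcal C$ be the family of nonempty sets of size at most $r$ that lie within one block, and let $P$ be the simplex of distributions on $\mathcal C$.

Attach a cost vector $c^C$ to each $C\in\mathcal C$. Write $H_p(B)$ for the probability that $B$ hits $C\sim p$, and put $H_p^k=\max_{|S|\le k}H_p(S)$. The next three lemmas hold for any choice of the vectors $c^C$. Unless stated otherwise we take $c^C=\mathbf 1-\mathbf 1_C$, which has ambiguity at most $r$ and gives $G_p=H_p$.

Call $\theta$ *$\gamma$-optimal* for $p$ if $L_p(\theta)\le L_p^*+\gamma$.

### B.1 A Fixed Point

**Lemma 1.** *For each $\gamma>0$ there is a continuous map $\vartheta:P\to\Theta$ such that $\vartheta(p)$ is $\gamma$-optimal for every $p$.*

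*Proof.* Choose a $\gamma/3$-optimal $\theta_p$ for each $p$. For any $\delta>0$, all $p'$ near $p$ satisfy $p'\ge(1-\delta)p$ coordinatewise. Since the loss is nonnegative, they satisfy $L_{p'}^*\ge(1-\delta)L_p^*$. Moreover, $L_{p'}(\theta_p)$ is continuous in $p'$. Hence $\theta_p$ is $\gamma$-optimal throughout an open neighborhood of $p$.

Take a finite subcover of $P$, and average its points $\theta_p$ using a subordinate continuous partition of unity. By convexity, an average of $\gamma$-optimal points is $\gamma$-optimal. ∎

We next find a distribution whose useful neighbors all receive the lowest scores in their blocks.

**Lemma 2.** *For each $\gamma>0$ there are $p\in P$, a $\gamma$-optimal $\theta$, a number $Z>0$, and a set of* active *neighbors such that:*

1. *every set in the support of $p$ consists of active neighbors;*
2. *every active neighbor in $I_j$ has score $\tau_j=\min_{i\in I_j}s_i(\theta)$;*
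3. *each block contains $C\sim p$ with probability at most $\max\{1,q/r\}/Z$, and $H_p^k\ge k/Z$.*

*If $q\le r$, each block has probability $1/k$ and $H_p^k=1$.*

*Proof.* For a nonempty subset $T$ of a block, let $\mu_T$ spread total mass $\max\{1,|T|/r\}$ uniformly over the subsets of $T$ of size $\min\{|T|,r\}$. For each $i\in T$, the sets containing $i$ have mass exactly one.

Let $\mathcal A$ be the set of vectors $a\in\mathbb R_{\ge0}^{kq}$ that sum to one on each block. For $i\in I_j$ put $\tilde a_i=a_i/\max_{l\in I_j}a_l$. Define
$$T_j(\lambda)=\{i\in I_j:\tilde a_i>\lambda\},\qquad \mu_a=\sum_{j=1}^k\int_0^1\mu_{T_j(\lambda)}\,d\lambda .$$
Let $Z_a\ge k$ be the total mass of $\mu_a$, and let $p_a=\mu_a/Z_a$.

The set of $\lambda$ with $T_j(\lambda)=T$ has length $(\min_T\tilde a-\max_{I_j\setminus T}\tilde a)_+$, where an empty maximum is zero. Hence $p_a$ is continuous in $a$.

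Call $i$ active if $a_i>0$. Property 1 is immediate. Each block has mass at most $\max\{1,q/r\}$, and exactly one if $q\le r$. An element of $I_j$ with $\tilde a_i=1$ belongs to every $T_j(\lambda)$ with $\lambda<1$, so it hits mass one. Taking one such element per block proves property 3 and the last sentence of the lemma.

It remains to choose $a$. Let $f(a)$ be the first $kq$ coordinates of $s(\vartheta(p_a))$. We use the standard argument for variational inequalities [19]. The map
$$a\mapsto\operatorname{Proj}_{\mathcal A}(a-f(a))$$
is continuous on the compact convex set $\mathcal A$, so Brouwer's theorem gives a fixed point $a$. The optimality condition for Euclidean projection says that $\langle f(a),a'-a\rangle\ge0$ for all $a'\in\mathcal A$. Within each block, $a$ is therefore supported on the smallest entries of $f(a)$. This is property 2, with $p=p_a$ and $\theta=\vartheta(p_a)$. ∎

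**Lemma 3.** *Let $\theta_t$ be $1/t$-optimal for $p_t\in P$. Along a subsequence, $p_t$ converges to some $p$ and $(\theta_t)$ is minimizing for $p$.*

*Proof.* Pass to a convergent subsequence. Then $p_t\ge(1-\delta_t)p$ with $\delta_t\to0$. For every fixed $\theta$,
$$(1-\delta_t)L_p(\theta_t)\le L_{p_t}(\theta_t)\le L_{p_t}(\theta)+1/t\longrightarrow L_p(\theta).\qquad∎$$

For every $B$ we have $|H_{p_t}(B)-H_p(B)|\le\|p_t-p\|_1$. Bounds on hit probabilities for the pairs of Lemma 2 with $\gamma=1/t$ therefore pass to a single distribution $p$ and a minimizing sequence for it. Since $H_p^k>0$, bounds on ratios pass as well. It thus suffices to analyze those pairs.

### B.2 Deterministic Policies

Order the blocks by decreasing $\tau_j$, with ties going to the smaller index. The blocks are consecutive, so property 2 gives:

$(\ast)$ *Every member of an earlier block is ranked ahead of every active member of a later block.*

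**Proof of the converse in Theorem 1.** A point mass on a nonconstant cost vector shows that the ratio is at most one. This settles $k=1$.

For $k\ge2$, take $q=K$. By $(\ast)$, every active neighbor outside the first block has at least $K$ neighbors ahead of it and is discarded. The beam can therefore hit only sets in the first block, so
$$H_p(B)\le\frac{\max\{1,K/r\}}{Z}\le\frac{\max\{1,K/r\}}{k}\,H_p^k .\qquad∎$$

**Proof of the converse in Theorem 2.** Let $K\le r(k-1)$ and take $q=r$, so that $H_p^k=1$. By $(\ast)$, all active neighbors of the last block are discarded. Hence $\kappa_p(B)\ge1/k$. ∎

**Proof of Corollary 1.** Take $q=r=K$, and let $p$ be the limit distribution. Each block has probability $1/k$ and $H_p^k=1$. So there are neighbors $v_j\in I_j$ such that, almost surely, $v_j\in C$ whenever $C\subseteq I_j$.

Give the root $kK$ children, each with one leaf. Draw $C\sim p$, and give a leaf cost zero if its parent is in $C$ and cost one otherwise. The scorer sees nothing about the example at the first step. At the second step it sees the index $J$ of the block containing $C$. Keeping $v_1,\dots,v_k$ and then following $v_J$ has cost zero.

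Every data collection strategy incurs the same loss at the root. Choose first-step parameters far enough along the minimizing sequence that they are $\gamma/2$-optimal and have hit probability at most $1/k+\gamma$. These parameters and the strategy fix the distribution of the second beam. Choose second-step parameters that are $\gamma/2$-optimal for it. The total regret is at most $\gamma$, and the cost is at least $1-1/k-\gamma$. ∎

**Hamming loss.** Let the outputs be the words $e_i\in\{0,1\}^K$ with a single one, each followed by a tag $j\in[k]$. Order them by tag first, so that tags define the blocks. Their prefix tree has at most $K$ nodes per level before the tag, so the first pruning happens at the tag.

For $C\subseteq I_J$, let the reference have $1$ at the positions in $C$ and $2$ elsewhere, followed by $J$. Output $(i,j)$ then has Hamming cost
$$K-\mathbf 1[(i,J)\in C]+\mathbf 1[j\ne J].$$
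The transition cost is zero if the beam hits $C$, and at least one otherwise. Applying Lemmas 1–3 and $(\ast)$ to these vectors, with $q=r=K$, gives limiting transition cost at least $1-1/k$, against zero for width $k$.

### B.3 Noisy Policies

**Proof of the converse in Theorem 3.** The stated bound is at least one if $k=1$ or $kr\le K$, so assume neither holds. Apply Lemma 2 with $q=r$. Then $H_p^k=1$, and each block has probability $1/k$.

Delete the neighbors outside the blocks, and lower all scores in $I_j$ to $\tau_j$, keeping the same noise. Active neighbors keep their perturbed scores, and no competitor's score increases. Every active neighbor that was kept is therefore still kept.

It follows that the expected gain is at most the expected fraction of blocks represented among the top $K$ values of the modified population. Call this population $\mathcal P_1$. It has $r$ independent values from the law of $F(\tau_j,\xi_1)$ for each $j$.

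Extend each block's values to an infinite i.i.d. sequence. Independently, let $(m_1,\dots,m_k)$ be multinomial with $kr$ trials and equal probabilities. Let $\mathcal P_2$ contain the first $m_j$ values of each block $j$. It is distributed as $kr$ i.i.d. pairs of a block and a value, and the values have no atoms.

Given the $(K+1)$-st largest value of $\mathcal P_2$, the blocks of its top $K$ values, taken in random order, are i.i.d. with some law $\pi$. By concavity, the conditional expected fraction of blocks represented is
$$\frac1k\sum_j\big(1-(1-\pi_j)^K\big)\le\beta .$$

The two populations have the same top $K$ unless the top $K$ of their union contains a member of their symmetric difference. Given the counts, the values within each block of the union are exchangeable. The expected number of such members is thus at most $K\max_j|m_j-r|/r$. Finally,
$$\mathbb E\max_j|m_j-r|\le\Big(\sum_j\operatorname{Var}m_j\Big)^{1/2}\le\sqrt{kr}.$$
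The expected gain is therefore at most $\beta+K\sqrt{k/r}$. ∎

## C No-Regret Guarantees

**Proof of Theorem 5.** Given the earlier rounds, the sampled loss of round $t$ has expectation $\ell(\cdot,\theta_t)$. Take expectations in the regret bound against a fixed $\theta$, subtract the terms $\ell^*(\theta_t)$, and take the infimum over $\theta$. This gives
$$\mathbb E\,\frac1m\sum_t\sum_i\Delta_{t,i}=\mathbb E\,\frac1m\sum_t\big(\ell(\theta_t,\theta_t)-\ell^*(\theta_t)\big)\le\eta,$$
where $\Delta_{t,i}\ge0$ is the conditional excess risk at step $i$ of round $t$.

Each $p_i$ has ambiguity at most $r$ and satisfies $R_{p_i}\le1$. The successor $b_{i+1}$ is determined by $z_i$ and $\theta_t$. Since $K\ge rk$, Theorem 4 gives
$$\kappa_{p_i}(b_{i+1})\le\min_{|S|\le k}\kappa_{p_i}(S)+(K+1)\Delta_{t,i}+\sqrt{\Delta_{t,i}} .$$
This also holds at steps with at most $K$ neighbors, where the left side is zero.

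Transition costs telescope to $c^*(b_h)-c^*(b_1)$. Sum over $i$, average over $t$, and take expectations. By Cauchy–Schwarz,
$$\mathbb E\,\frac1m\sum_{t,i}\sqrt{\Delta_{t,i}}\le\sqrt{h\eta},$$
which completes the proof. ∎
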